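\documentclass{article}
\usepackage{amsmath,amssymb,mathrsfs,chngcntr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\counterwithin{equation}{section}
\counterwithin{theorem}{subsection}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\mathscr{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\title{Quadratic perturbations of copulas: mixing criteria and optimal worst-case rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stationary Markov chain generated by $C_\theta=C+\theta(u-C)(v-C)$, where $C$ is an arbitrary copula and $0<\theta\le1$. This chain is absolutely regular if and only if $C(t,t)<t$ on $(0,1)$; no mixing assumption on $C$ is needed. Under this condition we bound $\beta_n$ in terms of the diagonal of $C$ alone. The polynomial rates obtained are optimal in the worst case over the corresponding classes of copulas. Necessary and sufficient conditions are given for $\phi$-mixing and, when $\theta<1$, for geometric ergodicity and $\psi$-mixing. We also show that a convex combination of two symmetric copulas that generate $\psi$-mixing chains need not generate a $\psi$-mixing chain.
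\end{abstract}

\section{Introduction}

A copula is often adjusted by a perturbation before it is used in a time series model. Limit theorems for the adjusted model then depend on its mixing coefficients. For $\sigma$-fields $\mathscr A$ and $\mathscr B$, these are built from
$$\beta(\mathscr A,\mathscr B)=\E\sup_{B}|\PP(B|\mathscr A)-\PP(B)|,\qquad \phi(\mathscr A,\mathscr B)=\sup_{A,B}|\PP(B|A)-\PP(B)|,$$
$$\psi(\mathscr A,\mathscr B)=\sup_{A,B}\Big|\frac{\PP(A\cap B)}{\PP(A)\PP(B)}-1\Big|,$$
where $A\in\mathscr A$ and $B\in\mathscr B$, and the events have positive probability in the last two formulas.

Longla, Djongreba Ndikwa, Muia Nthiani and Takam Soh (2021), cited below as Longla et al.\ (2021), related these coefficients to perturbations. Their main theorem on $\beta$-mixing covers three perturbations of a copula $C$. Two are linear in $C$, and their $n$-step copulas have closed formulas. The third is the quadratic perturbation studied by Mesiar, Komorn\'ikov\'a and Komorn\'ik (2015):
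\begin{equation}\label{pert}
C_\theta(u,v)=C(u,v)+\theta\,(u-C(u,v))(v-C(u,v)).
\end{equation}
For it, their theorem says that absolute regularity passes from $C$ to $C_\theta$, and gives no rate. The proof uses the result of Longla (2015) that a convex combination inherits this property from any one component. Longla, Muia Nthiani and Djongreba Ndikwa (2022) and Longla, Mous-Abou and Ngongo (2022) took the same approach to $\alpha$-, $\rho$- and $\psi'$-mixing. Longla (2023) gave sufficient conditions for $\psi$-mixing through bounds on densities.

We show that the perturbation \eqref{pert} creates mixing. The hypothesis on $C$ can be replaced by the condition $C(t,t)<t$ on $(0,1)$, which is also necessary and which allows the original chain to be deterministic. The diagonal also gives a rate. For example, if this condition holds and both tail dependence coefficients are less than $1$, then $\beta_n(C_\theta)=O(1/n)$ for $0<\theta\le1$. We further characterize $\phi$-mixing and, for $\theta<1$, geometric ergodicity and $\psi$-mixing. Finally, we answer a question of Longla, Mous-Abou and Ngongo (2022) on convex combinations in the negative.

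The key step is a Poincar\'e-type inequality for discordant pairs. It is a quantitative version, for copulas, of the fact that the inversion graph of an indecomposable permutation is connected (see Koh and Ree (2007)). The other tools are classical: Maz'ya's truncation method, weak Poincar\'e inequalities (R\"ockner and Wang (2001); Andrieu, Lee, Power and Wang (2022)), and the splitting, drift and renewal arguments presented in Meyn and Tweedie (2009).

The rest of this section fixes notation. Section 2 states the results for $\beta$-, $\phi$- and $\psi$-mixing. Section 3 comments on their scope, and Section 4 contains the proofs.

\subsection{Copulas and Markov chains}

Let $\lambda$ be Lebesgue measure on $[0,1]$. A copula $C$ is the distribution function of a probability measure $\mu$ on $[0,1]^2$ with both marginals $\lambda$. We write $\Pi=uv$, $M=\min(u,v)$ and $W=\max(u+v-1,0)$. The chain generated by $C$ is the stationary Markov chain $(X_n)$ for which $(X_0,X_1)$ has law $\mu$. Its transition operator is $P_Cf(x)=\E(f(X_1)|X_0=x)$. The fold product of Darsow, Nguyen and Olsen (1992) satisfies $P_{C*G}=P_CP_G$, and the fold power $C^n$ is the copula of $(X_0,X_n)$. Norms, variances, inner products and adjoints refer to $\lambda$, and $(a\otimes b)f=a\langle b,f\rangle$.

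\subsection{Quadratic perturbations}

Call $z=(x,y)$ and $z'=(x',y')$ discordant, written $z\sim z'$, if $(x-x')(y-y')<0$. Put
$$d(z)=\mu\{z':z'\sim z\}=x+y-2C(x,y).$$
The following is a form of the order statistics construction of Dolati and \'Ubeda-Flores (2009).

\begin{proposition}\label{rep}
Let $Z=(X,Y)$ and $Z'=(X',Y')$ be independent with law $\mu$. For $0\le\theta\le1$, the measure induced by $C_\theta$ is
\begin{equation}\label{measure}
\mu_\theta=(1-\theta d)\mu+\theta\,\PP\big((X,Y')\in\cdot\,,\ Z\sim Z'\big).
\end{equation}
\end{proposition}

Longla et al.\ (2021) also consider the Dolati--\'Ubeda-Flores copula $C(u+v-C)$. It leads to a second quadratic perturbation,
\begin{equation}\label{dolati}
\check C_\theta(u,v)=(1-\theta)C(u,v)+\theta\,C(u,v)\,(u+v-C(u,v)).
\end{equation}

\subsection{Mixing coefficients of the chains}

Let $\beta_n(C)$, $\phi_n(C)$ and $\psi_n(C)$ be the coefficients of $\sigma(X_0)$ and $\sigma(X_n)$. They are nonincreasing in $n$. The first two are the integral and the essential supremum in $x$ of $\sup_B|P_C^n(x,B)-\lambda(B)|$. Also, $2\beta_n(C)$ is the total variation norm of the law of $(X_0,X_n)$ minus $\lambda\otimes\lambda$, and
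\begin{equation}\label{norms}
\|P_C^n-P_\Pi\|_{L^\infty\to L^1}\le2\beta_n(C),\qquad \|P_C^n-P_\Pi\|_{L^1\to L^\infty}=\psi_n(C).
\end{equation}
The chain is absolutely regular, $\phi$-mixing or $\psi$-mixing if the corresponding coefficient tends to $0$. It is geometrically ergodic if $\beta_n\to0$ exponentially fast. We use two known facts on stationary Markov chains.
\begin{itemize}
\item[(B1)] If the chain is ergodic and aperiodic and $\beta_n<1$ for some $n$, then it is absolutely regular (Bradley (2007), Theorem 21.5 and Corollary 21.7).
\item[(B2)] If $\psi_n<1$ for some $n$, then $\psi_n\to0$ exponentially fast (Bradley (2005), Theorem 3.3).
\end{itemize}

\subsection{The diagonal and tail dependence}

The \emph{gap} of $C$ is $g(t)=t-C(t,t)$. It is $1$-Lipschitz, and $0\le g(t)\le\min(t,1-t)$. Our basic condition is
\begin{equation}\label{D}
g(t)>0\quad\text{for all }0<t<1.\tag{D}
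\end{equation}
It says that $C$ is not a nontrivial ordinal sum. For $0<\eps<1/2$, put $\Gamma_\eps=[0,\eps]^2\cup[1-\eps,1]^2$ and
\begin{equation}\label{mT}
m(\eps)=\mu(\Gamma_\eps)=2\eps-g(\eps)-g(1-\eps),\qquad T(\eps)=\int_{\eps/2}^{1-\eps/2}\frac{\min(t,1-t)}{g(t)^3}\,dt.
\end{equation}
We define the tail dependence coefficients by upper limits, so that they always exist:
$$\lambda_L=\limsup_{t\to0}\Big(1-\frac{g(t)}t\Big),\qquad \lambda_U=\limsup_{t\to0}\Big(1-\frac{g(1-t)}t\Big).$$
Finally, for the chain $(X_n)$ generated by the \emph{unperturbed} copula $C$, let
$$N_n(\eps)=\#\{1\le i\le n:(X_{i-1},X_i)\notin\Gamma_\eps\}.$$

\section{Quadratic perturbations and mixing}

\subsection{On $\beta$-mixing}

Our main result requires neither symmetry nor a density.

\begin{theorem}[$\beta$-mixing and the diagonal]\label{main}
Let $C$ be any copula and $0<\theta\le1$.
\begin{enumerate}
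\item $C_\theta$ generates an absolutely regular chain if and only if \eqref{D} holds. If \eqref{D} fails, the chain is not ergodic.
\item There is an absolute constant $c>0$ such that, under \eqref{D}, for all $n\ge1$ and $0<\eps<1/2$,
$$\beta_{4n}(C_\theta)\le\frac{2}{g(1/2)^2}\Big(m(\eps)+e^{-c\theta n/T(\eps)}\Big).$$
\item Assume \eqref{D}. If $m(\eps)=O(\eps^\kappa)$ and $T(\eps)=O(\eps^{-q})$ as $\eps\to0$, with $\kappa,q>0$, then $\beta_n(C_\theta)=O(n^{-\kappa/q})$.
\end{enumerate}
Statements 2 and 3 also hold with $C_\theta*G$ in place of $C_\theta$, for every copula $G$.
\end{theorem}

A copula that generates an ergodic chain satisfies \eqref{D}. So the first statement contains the result of Longla et al.\ (2021) on $C_\theta$.

\begin{corollary}\label{rates}
Assume \eqref{D} and $0<\theta\le1$.
\begin{enumerate}
\item If $\lambda_L<1$ and $\lambda_U<1$, then $\beta_n(C_\theta)=O(n^{-1})$.
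\item If $m(\eps)=O(\eps^\kappa)$ for some $\kappa>1$, then $\beta_n(C_\theta)=O(n^{-\kappa})$.
\item If $g(t)\ge c_1\min(t,1-t)^\alpha$ for some $c_1>0$ and $\alpha\ge1$, then $\beta_n(C_\theta)=O(n^{-1/(3\alpha-2)})$.
\end{enumerate}
\end{corollary}

None of these exponents can be improved, and the cube in \eqref{mT} is the right power.

\begin{theorem}[Optimality]\label{sharp}
Let $0<\theta\le1$. Let $\gamma$ be a $1$-Lipschitz function on $[0,1]$, positive on $(0,1)$, with $\gamma(0)=\gamma(1)=0$.
\begin{enumerate}
\item There is a symmetric copula $C$ with $\gamma/12\le g\le5\gamma/4$ such that, for all $n\ge1$ and $0<t<1/2$,
\begin{equation}\label{lower}
\beta_n(C_\theta)\ge\frac t8-\frac{41\,\theta n}{r(t)},\qquad r(t)=\max\Big(\int_t^{1/2}\gamma^{-3}d\lambda,\ \int_{1/2}^{1-t}\gamma^{-3}d\lambda\Big).
\end{equation}
\item Let $q>0$. Then $\beta_n(C_\theta)=O(n^{-1/q})$ for every copula with $\inf_{(0,1)}g/\gamma>0$ if and only if the integral $T(\eps)$, formed with $\gamma$ in place of $g$, is $O(\eps^{-q})$.
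\item In each case of Corollary \ref{rates}, and for each admissible $\kappa$ or $\alpha$, some symmetric copula satisfies the hypotheses and has $\beta_n(C_\theta)$ of exactly the stated order.
\end{enumerate}
\end{theorem}

Exponential rates depend on the time that the original chain spends in the two corners.

\begin{theorem}[Geometric ergodicity]\label{geo}
Let $0<\theta<1$. Then $C_\theta$ generates a geometrically ergodic chain if and only if \eqref{D} holds and, for some $\eps\in(0,1/2)$, $\E e^{-N_n(\eps)}\to0$ exponentially fast. These conditions are also sufficient for $\theta=1$.
\end{theorem}

For the perturbation \eqref{dolati}, the opposite diagonal takes over.

\begin{theorem}\label{opp}
Let $C$ be any copula and $0<\theta\le1$. Then $\check C_\theta$ generates an absolutely regular chain if and only if
\begin{equation}\label{D2}
C(t,1-t)+C(1-t,t)>0\quad\text{for all }0<t<1.
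\end{equation}
If $C(t,1-t)>0$ on $(0,1)$, then statements 2 and 3 of Theorem \ref{main} hold for $\check C_\theta$, with $g(t)$ replaced by $C(t,1-t)$ and with $m$ and $T$ computed from this function.
\end{theorem}

\subsection{On $\phi$-mixing}

\begin{theorem}\label{phi}
Let $0<\theta\le1$. Then $C_\theta$ generates a $\phi$-mixing chain if and only if \eqref{D} holds and, for some $\eps\in(0,1/2)$ and $n\ge1$,
\begin{equation}\label{exit}
\operatorname*{ess\,sup}_x\ \PP(N_n(\eps)=0\,|\,X_0=x)<1.
\end{equation}
The rate is then exponential.
\end{theorem}

For example, let $C$ be the copula of $(X,\,X+s \bmod 1)$, with $X$ uniform and $0<s<1$. Its chain is a deterministic rotation. Condition \eqref{D} holds and $m(\eps)=0$ for small $\eps$. Hence $C_\theta$ generates exponential $\phi$-mixing for every $\theta\in(0,1]$.

\subsection{On $\psi$-mixing}

Longla et al.\ (2021) stated that convex combinations preserve $\psi$-mixing. They deduced that $C_\theta$ generates $\psi$-mixing when both $C$ and its perturbation with parameter $1$ do. Longla, Mous-Abou and Ngongo (2022) noted that the proof was incomplete, kept the statement for components with $\psi_1<1$, and left the general case open. The general statement is false, even for reversible chains.

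\begin{proposition}\label{counter}
There are two symmetric absolutely continuous copulas $C'$ and $C''$, with densities at least $1/2$, that generate $\psi$-mixing chains, while $\psi_n(pC'+(1-p)C'')=\infty$ for all $n\ge1$ and $0<p<1$.
\end{proposition}

The conclusion about $C_\theta$ nevertheless holds under weaker assumptions.

\begin{theorem}\label{psi}
Let $0<\theta<1$. Then $C_\theta$ generates a $\psi$-mixing chain if and only if \eqref{D} holds and some fold power $C^j$ is absolutely continuous with bounded density. These conditions are also sufficient for $\theta=1$. In particular, if $C$ generates a $\psi$-mixing chain, then so does every $C_\theta$.
\end{theorem}

\section{Final comments}

The cube has an informal explanation. In the examples of Theorem \ref{sharp}(1), the original chain is periodic. Near $t$, the perturbation interrupts it with probability of order $\theta g(t)$ and moves it by a distance of order $g(t)$. The result resembles a diffusion with coefficient $\theta g^3$.

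Our rates are optimal over classes of copulas, and a particular copula may mix faster. For instance, Corollary \ref{rates} gives $O(n^{-2})$ for $C=\Pi$, while Theorem \ref{psi} and (B2) give exponential $\psi$-mixing. The restriction $\theta<1$ in Theorem \ref{psi} is needed for necessity, because the perturbation of $W$ with parameter $1$ is $\Pi$.

\section{Proofs}

\subsection{Proof of Proposition \ref{rep} and first consequences}

The distribution function of the right side of \eqref{measure} equals $C(u,v)$ plus $\theta$ times
\begin{multline*}
\E\big[\one_{Z\sim Z'}\one_{X\le u}(\one_{Y'\le v}-\one_{Y\le v})\big]\\
=\PP(X\le u,\ X<X',\ Y'\le v<Y)-\PP(X'<X\le u,\ Y\le v<Y').
\end{multline*}
Exchange $Z$ and $Z'$ in the last term. The difference becomes
$$\PP(X\le u<X',\ Y'\le v<Y)=(u-C(u,v))(v-C(u,v)),$$
which proves the proposition.

Since $X$ and $Y'$ are independent and uniform, the measure $\PP((X,Y')\in\cdot\,,Z\sim Z')$ has a density $k$ with $0\le k\le1$. Thus $Q=P_{C_\theta}$ splits as $Q=S+\theta K$, where
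$$Sf(x)=\E\big[(1-\theta d(Z))f(Y)\,|\,X=x\big],\qquad Kf(x)=\int_0^1k(x,y)f(y)\,dy.$$
From $Q^n-S^n=\theta\sum_{j=0}^{n-1}S^jKQ^{n-1-j}$ we get
\begin{equation}\label{smooth}
\|Q^n-S^n\|_{L^1\to L^\infty}\le n.
\end{equation}

For an interval $J=[s,t]$, put $A_J=\{x<s,\ y>t\}$ and $B_J=\{y<s,\ x>t\}$. The marginals are uniform, so
\begin{equation}\label{mass}
\mu(A_J),\ \mu(B_J)\ge g(t)-(t-s),
\end{equation}
with equality when $s=t$. The following is immediate from the definitions.
\begin{itemize}
\item[$(*)$] Suppose that the closed interval between $x$ and $y$ meets $J$. If $x\le y$, then $(x,y)$ is discordant with every point of $B_J$. If $x\ge y$, it is discordant with every point of $A_J$.
\end{itemize}

Write $A$ and $B$ for these sets when $s=t=1/2$. Put $g_0=g(1/2)$, $a(x)=\PP(Z\in A|X=x)$ and $b(y)=\PP(Z\in B|Y=y)$. Both functions have values in $[0,1]$ and integral $g_0$. By $(*)$, $k(x,y)\ge a(x)b(y)$ almost everywhere. Hence
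$$Q_0=Q-\theta\,a\otimes b$$
is a sub-Markov operator, and $Sf\le Q_0f\le Qf$ for $f\ge0$.

\subsection{Three lemmas on discordant pairs}

For a bounded measurable function $F$ on $[0,1]^2$, define
$$\En(F)=\iint_{z\sim z'}(F(z)-F(z'))^2\,d\mu(z)\,d\mu(z').$$
Medians below are taken with respect to $\mu$ restricted to the indicated set.

\begin{lemma}\label{hardy}
Assume \eqref{D}, and let $c_0$ be a median of $F$ on $A$. For $0<\eps<1/2$,
$$\int_{[0,1]^2\setminus\Gamma_\eps}(F-c_0)^2d\mu\le1404\,T(\eps)\,\En(F)\qquad\text{and}\qquad g_0^{-2}\le27\,T(\eps).$$
\end{lemma}

\noindent\emph{Proof.} Let $t_0=1/2$, $\ell_i=g(t_i)/2$, $t_{i+1}=t_i-\ell_i$ and $J_i=[t_{i+1},t_i]$. Then $t_{i+1}\ge t_i/2$, and $t_i\downarrow0$ by \eqref{D}. The Lipschitz property gives $\ell_i\le g\le3\ell_i$ on $J_i$. Therefore $\ell_i/2\le\ell_{i+1}\le3\ell_i/2$ and
\begin{equation}\label{cell}
t_i\ell_i^{-2}\le54\int_{J_i}t\,g(t)^{-3}dt.
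\end{equation}
The case $i=0$ gives the second assertion.

Put $\Lambda_0=A$, $\Lambda_{2i+1}=B_{J_i}$ and $\Lambda_{2i+2}=A_{J_i}$. By $(*)$, every point of $\Lambda_{j-1}$ is discordant with every point of $\Lambda_j$. By \eqref{mass}, for $j\in\{2i+1,2i+2\}$,
$$\mu(\Lambda_j)\ge\ell_i,\qquad\mu(\Lambda_{j-1})\mu(\Lambda_j)\ge\tfrac23\ell_i^2.$$
For $j\ge1$, let $c_j$ be a median of $F$ on $\Lambda_j$.

We first compare these medians. The sets $\Lambda_j$ may overlap heavily, so we use truncation. Let $\bar c_j=\max(c_0,\dots,c_j)$ and $F_j=\min(\max(F,\bar c_{j-1}),\bar c_j)$. The intervals $[\bar c_{j-1},\bar c_j]$ have disjoint interiors. Hence $\sum_j|F_j(z)-F_j(z')|\le|F(z)-F(z')|$, and so $\sum_j\En(F_j)\le\En(F)$.

If $\bar c_j>\bar c_{j-1}$, then $F_j=\bar c_j$ on at least half of $\Lambda_j$, and $F_j=\bar c_{j-1}$ on at least half of $\Lambda_{j-1}$. Counting both orders of each pair, we obtain
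$$\En(F_j)\ge\tfrac13\ell_i^2(\bar c_j-\bar c_{j-1})^2,\qquad j\in\{2i+1,2i+2\}.$$
The Cauchy--Schwarz inequality, together with the same argument for $-F$, yields
\begin{equation}\label{medians}
(c_j-c_0)^2\le6\,\En(F)\sum_{l=0}^i\ell_l^{-2},\qquad j\le2i+2.
\end{equation}

Next we compare $F$ with the medians. Let
$$\Omega_0=\{\max(x,y)>t_1,\ \min(x,y)\le1/2\},\qquad\Omega_i=\{t_{i+1}<\max(x,y)\le t_i\},\quad i\ge1.$$
These sets are disjoint, and $\sum_{i\ge l}\mu(\Omega_i)\le2t_l$. By $(*)$, a point $z\in\Omega_i$ is discordant with all of $\Lambda_j$ for some $j\in\{2i+1,2i+2\}$. For at least half of the points $z'\in\Lambda_j$ we have $|F(z)-F(z')|\ge|F(z)-c_j|$. With \eqref{medians}, this gives
$$(F(z)-c_0)^2\le\frac4{\ell_i}\int_{z'\sim z}(F(z)-F(z'))^2d\mu(z')+12\,\En(F)\sum_{l=0}^i\ell_l^{-2}.$$

Let $I$ be the last index with $t_I>\eps$, and integrate over $\Omega_0\cup\dots\cup\Omega_I$. Since $4/\ell_i\le2t_i\ell_i^{-2}$ and $t_{I+1}>\eps/2$, \eqref{cell} gives
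\begin{align*}
\int_{\{\max(x,y)>\eps,\ \min(x,y)\le1/2\}}(F-c_0)^2d\mu&\le26\,\En(F)\sum_{i=0}^It_i\ell_i^{-2}\\
&\le1404\,\En(F)\int_{\eps/2}^{1/2}\frac{t\,dt}{g(t)^3}.
\end{align*}
The reflection $(x,y)\mapsto(1-y,1-x)$ preserves discordance and the set $A$, and it replaces $g(t)$ by $g(1-t)$. It gives the corresponding bound on $\{\min(x,y)<1-\eps,\ \max(x,y)\ge1/2\}$, with the same $c_0$. The two regions cover the complement of $\Gamma_\eps$. \hfill$\square$

\begin{lemma}\label{compare}
Let $0<\theta\le1$, let $f$ and $h$ be bounded and measurable, and put $F(x,y)=f(x)$ and $D=\int(f(x)-h(y))^2d\mu_\theta$. Then
$$\int(f(x)-h(y))^2d\mu\le18D/\theta,\qquad\En(F)\le38D/\theta.$$
\end{lemma}

\noindent\emph{Proof.} Let $z_i=(x_i,y_i)$, $i=1,2,3$, be independent with law $\mu$. For $i\ne j$, put $e_{ij}=f(x_i)-h(y_j)$ if $z_i\sim z_j$, and $e_{ij}=f(x_i)-h(y_i)$ otherwise. By \eqref{measure} and $\mu_\theta\ge\theta\mu_1$,
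$$\E e_{ij}^2=\int(f(x)-h(y))^2d\mu_1\le D/\theta.$$
The difference $f(x_1)-h(y_1)$ equals
\begin{itemize}
\item $e_{1j}$, if $z_1\not\sim z_j$ for some $j\in\{2,3\}$;
\item $e_{12}-e_{23}+e_{21}$, if $z_1\sim z_2$ and $z_2\not\sim z_3$;
\item $e_{12}-e_{32}+e_{31}$, if all three pairs are discordant.
\end{itemize}
Its square is thus always at most $3\sum_{i\ne j}e_{ij}^2$, which proves the first bound. If $z_1\sim z_2$, then $f(x_1)-f(x_2)=e_{12}-(f(x_2)-h(y_2))$. Hence $\En(F)\le(2+36)D/\theta$. \hfill$\square$

\begin{lemma}\label{step}
Assume \eqref{D}. Let $0<\theta\le1$, $0<\eps<1/2$, $m=m(\eps)$ and $L=2\cdot10^5\,T(\eps)/\theta$. For $0\le h\le1$,
$$\Var(Qh)-m\le\frac L{1+L}(\Var h-m),\qquad\|Q_0h\|_2^2-m\le\frac L{1+L}(\|h\|_2^2-m).$$
The same inequalities hold for $Q^*$ and $Q_0^*$.
\end{lemma}

\noindent\emph{Proof.} Let $f$ be $Qh$ or $Q_0h$. Put $F(x,y)=f(x)$ and $\Delta=\|h\|_2^2-\|f\|_2^2$. Let $c_0\in[0,1]$ and $D$ be as in the preceding lemmas.

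If $f=Qh$, then $D=\Delta=\Var h-\Var f$. The two lemmas give
$$\Var f\le\int(F-c_0)^2d\mu\le L\Delta+m,$$
which rearranges to the first inequality.

If $f=Q_0h$, then
$$\Delta=\|h\|_2^2+\|f\|_2^2-2\langle f,Q_0h\rangle=D+2\theta\langle a,f\rangle\langle b,h\rangle\ge D.$$
The measure $\nu=\mu_\theta-\theta a(x)b(y)\,dx\,dy$ is nonnegative, with marginal densities $1-\theta g_0a$ and $1-\theta g_0b$. So we also have
$$\Delta=\int(f(x)-h(y))^2d\nu+\theta g_0\big(\langle a,f^2\rangle+\langle b,h^2\rangle\big)\ge\theta g_0\int_AF^2d\mu\ge\tfrac12\theta g_0^2c_0^2.$$
Thus $c_0^2\le54\,T(\eps)\Delta/\theta$. Using $F^2\le2(F-c_0)^2+2c_0^2$ outside $\Gamma_\eps$, we get
$$\|f\|_2^2\le2(1404\cdot38+54)\,T(\eps)\Delta/\theta+m\le L\Delta+m.$$
This is the second inequality. Transposing $C$ leaves $g$ unchanged, exchanges $a$ and $b$, and replaces $Q$ and $Q_0$ by their adjoints. \hfill$\square$

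\subsection{Proof of Theorem \ref{main} and Corollary \ref{rates}}

Assume \eqref{D}. Let $G$ be any copula; the choice $G=M$ gives $C_\theta$ itself. Put $R=QP_G$, $R_0=Q_0P_G$ and
$$v_n=\sup_{0\le h\le1}\max\big\{\Var(R^nh),\ \Var(R^{*n}h),\ \|R_0^nh\|_2^2,\ \|R_0^{*n}h\|_2^2\big\}.$$
This sequence is nonincreasing, and $v_0=1$. The operators $P_G$ and $P_G^*$ preserve the condition $0\le h\le1$, and they increase neither variances nor $L^2$ norms. Since $L\ge1$, we have $L/(1+L)\le e^{-1/(2L)}$. Iterating Lemma \ref{step} therefore gives, with an absolute constant $c>0$,
\begin{equation}\label{iterate}
v_{j+n}\le m(\eps)+e^{-c\theta n/T(\eps)}v_j.
\end{equation}

We now pass from $v_n$ to total variation. Put $\tilde b=P_G^*b$, so that $R-R_0=\theta a\otimes\tilde b$ and
$$R^{2n}=R_0^nR^n+\theta\sum_{j=0}^{n-1}(R_0^ja)\otimes(R^{*(2n-1-j)}\tilde b).$$
Apart from a part of mass $R_0^n1(x)$, the probability measure $R^{2n}(x,\cdot)$ is thus a mixture of the probability densities $R^{*i}\tilde b/g_0$ with $i\ge n$. Each of them is within $\sqrt{v_n}/g_0$ of $1$ in $L^1$. So the total variation norm $\eta(x)$ of $R^{2n}(x,\cdot)-\lambda$ satisfies
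$$\eta\le2R_0^n1+\sqrt{v_n}/g_0.$$
As $g_0\le1/2$, it follows that $\|\eta\|_2\le2\sqrt{v_n}/g_0$. Since $R^*-R_0^*=\theta\tilde b\otimes a$, the same bound holds for the norm $\eta^*(x)$ of $R^{*2n}(x,\cdot)-\lambda$.

Condition the chain with operator $R$ on its state at time $2n$. The joint law of its states at times $0$ and $4n$, minus $\lambda\otimes\lambda$, equals
$$\int_0^1\big(R^{*2n}(x,\cdot)-\lambda\big)\otimes\big(R^{2n}(x,\cdot)-\lambda\big)\,dx.$$
Consequently
\begin{equation}\label{betav}
\beta_{4n}(C_\theta*G)\le\tfrac12\langle\eta^*,\eta\rangle\le2v_n/g_0^2.
\end{equation}
With \eqref{iterate} for $j=0$, this proves statement 2.

Letting $n\to\infty$ and then $\eps\to0$ proves absolute regularity, because $m(\eps)\le2\eps$. Conversely, if $g(t)=0$ for some $0<t<1$, then $C_\theta(t,t)=t$ and $[0,t]$ is an invariant set. This proves statement 1.

For statement 3, put $p=\kappa/q$ and $\eps=(c_2/n)^{1/q}$. Choose $c_2$ so large that $e^{-c\theta n/T(\eps)}\le2^{-p-1}$ for all large $n$. Then \eqref{iterate} with $j=n$ gives
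$$(2n)^pv_{2n}\le O(1)+\tfrac12n^pv_n.$$
So $n^pv_n$ is bounded along the powers of $2$, and hence for all $n$ by monotonicity. Now apply \eqref{betav}.

In cases 1 and 2 of the corollary, $g(t)/\min(t,1-t)$ is bounded away from $0$, so $q=1$ is admissible. In case 3, take $q=3\alpha-2$. The value $\kappa=1$ is always admissible. \hfill$\square$

\subsection{Proof of Theorem \ref{sharp}}

\emph{Statement 1.} Apply the subdivision in the proof of Lemma \ref{hardy} to $\gamma$, on both sides of $1/2$. Relabel the intervals from left to right as $J_i$, $i\in\mathbb Z$, so that $J_{-1}$ and $J_0$ meet at $1/2$. Their lengths satisfy $1/2\le\ell_{i+1}/\ell_i\le2$, and $\ell_i\le\gamma\le3\ell_i$ on $J_i$.

For each $i$, take the piece of length $\ell_i/4$ at the right end of $J_{i-1}$ and the piece of the same length at the left end of $J_{i+1}$. Exchange them by translation. Each piece fills at most half of its interval, so the pieces do not overlap. Leave all other points fixed. This defines a measure-preserving involution $\sigma$. Let $C$ be the copula of $(X,\sigma(X))$ with $X$ uniform; it is symmetric.

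For $t\in J_i$, the $i$th exchange contributes $\ell_i/4$ to $g(t)=\lambda\{x\le t<\sigma(x)\}$. Only the exchanges $i-1$ and $i+1$ can add to this. Hence $\ell_i/4\le g\le5\ell_i/4$ on $J_i$, and $\gamma/12\le g\le5\gamma/4$.

Let $E_i$ consist of the two pieces of the $i$th exchange and the fixed points in $J_i$. These sets partition $(0,1)$ up to a null set. They are $\sigma$-invariant, $\lambda(E_i)\le3\ell_i/2$, and $E_i\subset J_{i-1}\cup J_i\cup J_{i+1}$. So if $x\in E_i$, $x'\in E_j$ and $|i-j|\ge3$, then $(x,\sigma(x))$ and $(x',\sigma(x'))$ are not discordant.

Let $t\in J_{-l}$ with $l\ge1$, and put $\varrho=\sum_{i=-l}^{-1}\ell_i^{-2}\ge\int_t^{1/2}\gamma^{-3}d\lambda$. Set $\delta_i=\ell_i^{-2}/\varrho$ for $-l\le i\le-1$, and $\delta_i=0$ otherwise. Define $f=\sum_{j\ge i}\delta_j$ on $E_i$. Then $0\le f\le1$, $f=1$ on $(0,t/2)$ and $f=0$ on $(3/4,1)$. Thus $\Var f\ge t/8$.

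Since $f\circ\sigma=f$, only the second term of \eqref{measure} contributes to the following integral:
\begin{align*}
\langle f,f-Qf\rangle&=\tfrac12\int(f(x)-f(y))^2d\mu_\theta\\
&\le\tfrac94\theta\sum_i\big(\ell_i\ell_{i+1}\delta_i^2+\ell_i\ell_{i+2}(\delta_i+\delta_{i+1})^2\big)
\le\tfrac{81}2\theta\sum_i\ell_i^2\delta_i^2\le\frac{41\theta}\varrho.
\end{align*}
The operator $Q$ is self-adjoint, and $1-s^n\le n(1-s)$ on $[-1,1]$. Since $0\le f(x)f(y)\le1$, the spectral theorem gives
$$\beta_n(C_\theta)\ge\Var f-\langle f,f-Q^nf\rangle\ge t/8-41\theta n/\varrho.$$
The mirror argument on the right of $1/2$ completes the proof of \eqref{lower}.

\emph{Statement 2.} Sufficiency is Theorem \ref{main}(3) with $\kappa=1$. For necessity, suppose that the copula just built satisfies $\beta_n(C_\theta)\le c_3n^{-1/q}$. Taking $n=\lceil(16c_3/t)^q\rceil$ in \eqref{lower} gives $r(t)=O(t^{-1-q})$. The integrals of $\min(s,1-s)\gamma(s)^{-3}$ over $[t,2t]$ and $[1-2t,1-t]$ are then $O(t^{-q})$. Summing over dyadic $t$ gives the assertion.

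\emph{Statement 3.} For case 3 of the corollary, take $\gamma(t)=\min(t,1-t)^\alpha/\alpha$. Then $r(t)$ has order $t^{1-3\alpha}$ as $t\to0$. Apply \eqref{lower} with $t$ a small constant multiple of $n^{-1/(3\alpha-2)}$.

For the other cases, let $\kappa\ge1$ and
$$E=\bigcup_{j\ge2}\big(2^{-j},\,2^{-j}+2^{-j\kappa-1}\big).$$
Then $\lambda(E\cap[0,\eps])$ has order $\eps^\kappa$ and is at most $2\eps/3$. Let $X$ be uniform, and put $Y=X$ when $X\in E$. Given $X\notin E$, let $Y$ be uniform on the complement of $E$ and countermonotone with $X$. The copula of $(X,Y)$ is symmetric, and
$$g(t)=\min\big(\lambda([0,t]\setminus E),\ \lambda([t,1]\setminus E)\big).$$
So \eqref{D} holds, $\lambda_L\le2/3$, $\lambda_U=0$, and $m(\eps)=\lambda(E\cap[0,\eps])$ for small $\eps$.

By \eqref{measure}, the perturbed chain stays at $x\in E$ with probability at least $1-2x$. The diagonal of the square is $\lambda\otimes\lambda$-null, so
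$$\beta_n(C_\theta)\ge\int_E(1-2x)^ndx\ge\tfrac12\lambda\big(E\cap[0,1/(4n)]\big).$$
The right side has order $n^{-\kappa}$. This settles case 1 with $\kappa=1$ and case 2 with $\kappa>1$. \hfill$\square$

\subsection{Proof of Theorems \ref{geo} and \ref{phi}}

By Theorem \ref{main}, condition \eqref{D} is necessary, and we assume it. Write $\beta_n=\beta_n(C_\theta)$, $N_n=N_n(\eps)$ and $\delta=\min_{[\eps,1-\eps]}g>0$. We have $d\le2\eps$ on $\Gamma_\eps$. Outside $\Gamma_\eps$, the interval between $x$ and $y$ meets $[\eps,1-\eps]$, so $\delta\le d\le1$ by $(*)$. For the chain generated by $C$, we have $S^n1(x)=\E_x\prod_{i=1}^n(1-\theta d(X_{i-1},X_i))$. Therefore
\begin{equation}\label{sandwich}
(1-2\eps)^n\,\E_x(1-\theta)^{N_n}\le S^n1(x)\le\E_xe^{-\theta\delta N_n}.
\end{equation}

\emph{Sufficiency.} If $\E e^{-N_n}$ decays exponentially, then so does $\|S^n1\|_1\le(\E e^{-N_n})^{\theta\delta}$. For a suitable $\rho<1$, the function $V=\sum_{n\ge0}\rho^{-n}S^n1$ is then integrable. Under \eqref{exit}, we have $\|S^n1\|_\infty<1$ for some $n$, and $\rho$ can be chosen so that $V$ is bounded.

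In both cases $V\ge1$, $SV\le\rho V$ and $QV\le\rho V+\|V\|_1$. Hence $Q^jV\le c_4V$ for all $j$, with $c_4=1+\|V\|_1/(1-\rho)$. Let $|f|\le V$ and $\int f\,d\lambda=0$. By \eqref{smooth},
$$|Q^{n+j}f|\le S^n|Q^jf|+n\|Q^jf\|_1\le c_4\rho^nV+n\|Q^jf\|_1.$$
For any $H>0$, splitting $f$ according to whether $V\le H$ and using \eqref{norms} gives
$$\|Q^jf\|_1\le2H\beta_j+2\int_{V>H}V\,d\lambda.$$
We know that $\beta_j\to0$. Choose $n$, then $H$, then $j$, so that $|Q^{n+j}f|\le V/2$ for all such $f$.

Iterate this bound for $f=\one_E-\lambda(E)$, with $E$ in a countable algebra generating the Borel sets. For almost every $x$ and every $l\ge1$,
$$\sup_E|Q^{l(n+j)}(x,E)-\lambda(E)|\le2^{-l}V(x).$$
This gives exponential decay of $\beta_n$, and of $\phi_n$ when $V$ is bounded.

\emph{Necessity in Theorem \ref{phi}.} Let $E=[0,\eps]\cup[1-\eps,1]$. Then
$$Q^n\one_E(x)\ge S^n\one_E(x)\ge(1-2\eps)^n\,\PP(N_n=0|X_0=x).$$
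If \eqref{exit} fails for all $n$ and $\eps$, then $\phi_n(C_\theta)\ge(1-2\eps)^n-2\eps$. Letting $\eps\to0$ gives $\phi_n(C_\theta)=1$ for every $n$.

\emph{Necessity in Theorem \ref{geo}.} We use the argument of Kendall's renewal theorem. Put $u_0=1$ and, for $n\ge1$,
$$u_n=\theta\langle b,Q^{n-1}a\rangle,\qquad p_n=\theta\langle b,Q_0^{n-1}a\rangle\in[0,1].$$
Since $Q=Q_0+\theta a\otimes b$, we have $u_n=\sum_{i=1}^np_iu_{n-i}$. So $\sum p_ns^n=1-1/U(s)$ for $|s|<1$, where $U(s)=\sum u_ns^n$.

For $n\ge2$ we have $|u_n-\theta g_0^2|\le\beta_{n-1}$. Under geometric ergodicity, $U(s)-\theta g_0^2/(1-s)$ is therefore analytic in a disc of radius greater than $1$. Thus $1/U$ extends analytically to a neighborhood of $s=1$. By Pringsheim's theorem, $\sum p_ns^n$ has radius of convergence greater than $1$.

Let $w_n=\langle1,Q_0^n1\rangle$. It tends to $0$ by \eqref{iterate}. From $1-Q_01=\theta g_0a$ and $1-Q_0^*1=\theta g_0b$, we get
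$$w_n-2w_{n+1}+w_{n+2}=\theta g_0^2\,p_{n+1}.$$
Summing twice shows that $w_n=O(\rho^n)$ for some $\rho<1$. Since $\|S^n1\|_1\le w_n$, \eqref{sandwich} shows that $\E(1-\theta)^{N_n}$ decays exponentially as soon as $1-2\eps>\rho$. Finally, Jensen's inequality gives $\E e^{-N_n}\le(\E(1-\theta)^{N_n})^s$ with $s=\min(1,1/|\log(1-\theta)|)>0$. \hfill$\square$

\subsection{Proof of Theorem \ref{opp}}

Let $C^-(u,v)=(C*W)(u,v)=u-C(u,1-v)$. Its gap is $C(t,1-t)$, and substitution in \eqref{pert} gives $\check C_\theta=(C^-)_\theta*W$. The rates follow from Theorem \ref{main} with $G=W$.

Now let $(Y_n)_{n\in\mathbb Z}$ be the chain generated by $\check C_\theta$. If \eqref{D2} fails at $t$, then $\check C_\theta(t,1-t)=\check C_\theta(1-t,t)=0$. Hence $\{Y_0\le t\}=\{Y_1>1-t\}=\{Y_2\le t\}$ almost surely, and the chain is not absolutely regular.

For the converse we need a local fact, valid for any copula with gap $g$.
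\begin{quote}
If $f,h$ are bounded, $f(x)=h(y)$ $\mu_\theta$-almost everywhere and $g(t)>0$, then $f$ and $h$ are almost everywhere constant near $t$.
\end{quote}
Indeed, put $F(x,y)=f(x)$. Lemma \ref{compare} gives $\En(F)=0$ and $F(x,y)=h(y)$ $\mu$-almost everywhere. For a short interval $J$ around $t$, the sets $A_J$ and $B_J$ have positive measure by \eqref{mass}. By $(*)$, $F$ is almost everywhere equal to one constant on $A_J\cup B_J$. By $(*)$ again, it equals this constant almost everywhere on $\{x\in J\}\cup\{y\in J\}$. This proves the fact.

Assume \eqref{D2}, and take an event invariant under some power of the shift. Up to null sets, it belongs to both the past and the future of each time $j$. By the Markov property, its indicator is almost surely of the form $f_j(Y_j)$. Thus $f_0(Y_0)=f_1(Y_1)=f_2(Y_2)$.

Both $(Y_1,1-Y_2)$ and $(Y_0,1-Y_1)$ have copula $(C^-)_\theta$. The local fact, applied to the first pair, makes $f_1$ constant near $t$ when $C(t,1-t)>0$. Applied to the second pair at $1-t$, it does the same when $C(1-t,t)>0$. Since $(0,1)$ is connected, $f_1$ is almost everywhere constant.

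So every power of the shift is ergodic, and the chain is ergodic and aperiodic. The gap of $C^-$ is positive somewhere. By \eqref{measure} and $(*)$, $\check C_\theta$ therefore has a nonzero absolutely continuous part. Hence $\beta_1(\check C_\theta)<1$, and (B1) applies. \hfill$\square$

\subsection{Proof of Proposition \ref{counter}}

For $j\ge2$, put $s_j=2^{-2^j}$, so that $s_{j+1}=s_j^2$. Choose pairwise disjoint intervals $E_j,E_j'\subset[0,1]$ of lengths $s_j$ and $2^{-j}$. The functions $e_j=\one_{E_j}-2^js_j\one_{E_j'}$ have mean zero and disjoint supports. They satisfy
$$|e_j|\le1,\qquad\|e_j\|_1=2s_j,\qquad s_j\le\|e_j\|_2^2\le2s_j.$$
Put $\omega_j=2^{-j-1}/s_j$ and
$$k_j(x,y)=\omega_j\big(e_j(x)e_{j+1}(y)+e_{j+1}(x)e_j(y)\big).$$
These symmetric kernels have disjoint supports, zero marginals and summable $L^1$ norms, and $k_j\ge-1/2$. So $1+\sum_{j\text{ even}}k_j$ and $1+\sum_{j\text{ odd}}k_j$ are symmetric copula densities, bounded below by $1/2$. Call the copulas $C'$ and $C''$.

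Distinct kernels of the same parity act on orthogonal subspaces. The third fold powers of $C'$ and $C''$ thus have densities
$$1+\sum_j\omega_j^2\|e_j\|_2^2\|e_{j+1}\|_2^2\,k_j,$$
with $j$ even or odd, respectively. These densities differ from $1$ by at most $\sup_j4\omega_j^3s_j^3<1$. By (B2), both copulas generate $\psi$-mixing chains.

Let $R$ be the operator of $pC'+(1-p)C''$, and put $\tau=\min(p,1-p)$. Then $Re_i$ is a combination of $e_{i-1}$ and $e_{i+1}$, with $e_1=0$. The coefficient of $e_{i+1}$ is at least $\tau\omega_is_i=\tau2^{-i-1}$. By \eqref{norms},
$$s_{j+n}(\tau2^{-j-n})^n\le\langle e_{j+n},R^ne_j\rangle\le4s_{j+n}s_j\,\psi_n(pC'+(1-p)C'').$$
Since $s_j$ decays doubly exponentially, letting $j\to\infty$ gives $\psi_n=\infty$. \hfill$\square$

\subsection{Proof of Theorem \ref{psi}}

Assume \eqref{D}, and let $C^j$ have a density bounded by $H$. Since $Sf\le P_Cf$ for $f\ge0$, \eqref{smooth} gives $\|Q^j\|_{L^1\to L^\infty}\le H+j$. Now $Q^{2j+n}-P_\Pi=Q^j(Q^n-P_\Pi)Q^j$. By \eqref{norms} and Theorem \ref{main},
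$$\psi_{2j+n}(C_\theta)\le2(H+j)^2\beta_n(C_\theta)\to0.$$

Conversely, let $\theta<1$ and suppose that $C_\theta$ generates a $\psi$-mixing chain. Then \eqref{D} holds by Theorem \ref{main}, and $\psi_j(C_\theta)<\infty$ for some $j$. So $C_\theta^j$ has a bounded density. Since $Q^jf\ge(1-\theta)^jP_C^jf$ for $f\ge0$, the same is true of $C^j$.

Finally, if $C$ itself generates a $\psi$-mixing chain, then that chain is ergodic and $\psi_j(C)<\infty$ for some $j$. Both conditions of the theorem therefore hold. \hfill$\square$

\end{document}
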